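# The Price of Imperfect Randomness in Discriminative Feature Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In Discriminative Feature Feedback (DFF), a randomized learner can have a constant mistake bound on a teacher class for which no deterministic learner has a finite one (Iverson et al., 2026). We ask how good the randomness has to be. The learner's bits come from a Santha–Vazirani source: an adversary sets the conditional probability of each bit anywhere in $[\alpha,1-\alpha]$. We show that the answer depends on the size of the learner's initial history. Let $N$ be the realizable mistake bound with fair bits against an adaptive adversary.

For a finite history and a known horizon, the worst-case mistake bound becomes $\Theta(N/\alpha)$. For every such class it equals, up to a universal constant, the optimal $L^p$ norm of the number of mistakes under fair bits, where $p\approx1/\alpha$. For a countable history, finite mistake bounds still survive every $\alpha>0$, but the worst case is $\Theta_\alpha(N^{\log_2(1/\alpha)})$. The same price is paid with a finite history if the horizon is unknown. For an uncountable history, there is a class that is learnable with one mistake from fair bits, on which any $\alpha<1/2$ forces $T/2$ expected mistakes in $T$ rounds.

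**Keywords:** Discriminative Feature Feedback, Online Learning, randomization, Santha–Vazirani sources

## 1. Introduction

In Discriminative Feature Feedback (Dasgupta et al., 2018), an online learner justifies each prediction by pointing to an earlier example that has the predicted label. If the prediction is wrong, a teacher supplies the correct label and a feature that tells the two examples apart. The learner starts from a set of labeled examples called the *history*. Bar Oz et al. (2025) showed that the optimal deterministic mistake bound of a teacher class is its *DFF dimension*. Iverson et al. (2026) then found classes of infinite dimension that randomized algorithms learn with a constant expected number of mistakes. One of their classes has a finite history and the other an uncountable one.

Randomness is therefore a resource that some DFF problems cannot do without, and it is natural to ask whether it must be perfect. In realizable Online Learning little is at stake, since discarding the random bits costs at most a factor of two (Littlestone, 1988; Ben-David et al., 2009). DFF offers no such fallback. Nor can the learner first repair its bits: in the standard model of imperfect randomness, no deterministic procedure extracts even one nearly fair bit (Santha and Vazirani, 1986).

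We determine the worst-case price of this model in realizable DFF against adaptive adversaries. Our contributions are the following.

- For finite histories and known horizons, we characterize the optimal mistake bound of every class up to a universal constant. Learning from biased bits is equivalent to controlling a higher moment of the number of mistakes under fair bits. This holds for oblivious adversaries as well.
- For countable histories, we give a learner that needs no horizon and turns a fair mistake bound $N$ into $(CN/\alpha)^{\log_2(1/\alpha)}$.
- We show that this exponent is optimal for every $\alpha$. The lower bound holds with a countably infinite history and a known horizon, and also with a finite history and an unknown horizon.
- For uncountable histories, we show that an arbitrarily small bias can raise the mistake bound from one to linear.

All the classes in our lower bounds have two labels.

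### Related work

The closest work is Iverson et al. (2026), which compares deterministic learners with learners that have fair bits. These are the two endpoints of the model studied here. Separations between the two endpoints are also known for set-valued feedback (Raman et al., 2024) and apple tasting (Chase and Mehalel, 2024). We know of no earlier mistake bounds for DFF with imperfect randomness. Our use of the value of the remaining game as a potential follows Littlestone (1988) and Filmus et al. (2023).

Santha–Vazirani sources suffice to simulate randomized polynomial time (Vazirani and Vazirani, 1985) and for some forms of differential privacy (Dodis et al., 2012), but not for many cryptographic tasks (Dodis et al., 2004). The classical simulation runs an algorithm many times on the same input. A DFF learner cannot do this, because it receives feedback on only one explanation per round.

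We use two ideas from this literature. First, Doron et al. (2023) showed that these sources can be deterministically *condensed* to constant entropy gap, and that this permits one-shot simulation of algorithms with small error. Lemma 5 is a quantitative form of their theorem. We prove it by the iterative method of Goodman et al. (2024), which goes back to Nisan and Zuckerman (1996). Second, Haslegrave et al. (2022) use power means to bound how much a controller can bias a random walk. Lemma 4 is a version of their argument for bits, with the exact exponents.

## 2. Preliminaries

Let $\mathcal X$ be a domain, $\mathcal Y$ a label set, and $\Phi\subseteq\{0,1\}^{\mathcal X}$ a set of features.

**Definition 1 (Teacher; Bar Oz et al., 2025)** *A teacher is a pair $\theta=(f,\psi)$ with $f:\mathcal X\to\mathcal Y$ and $\psi:\mathcal X^2\to\Phi\cup\{\perp\}$. Whenever $f(x)\ne f(\hat x)$, the value $\psi(x,\hat x)$ must be a feature that equals $1$ at $x$ and $0$ at $\hat x$.*

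A problem consists of a nonempty class $\mathcal T$ of teachers and a nonempty history $H\subseteq\mathcal X\times\mathcal Y$ with which they all agree. Round $t$ proceeds as follows.

- The adversary chooses an example $x_t$ and a teacher $\theta_t=(f_t,\psi_t)\in\mathcal T$ consistent with all earlier feedback. The learner sees $x_t$.
- The learner chooses an *action* $a_t=(\hat x_t,\hat y_t)\in H\cup\{(x_i,y_i):i<t\}$, consisting of an explanation and a prediction.
- The learner sees $y_t=f_t(x_t)$. If $\hat y_t\neq y_t$, it has made a mistake and also sees $\psi_t(x_t,\hat x_t)$.

An *adaptive* adversary chooses $(x_t,\theta_t)$ as a function of $a_1,\dots,a_{t-1}$. An *oblivious* adversary fixes the examples and one teacher in advance. We write $M_T$ for the number of mistakes in the first $T$ rounds.

A randomized learner is a family of deterministic learners indexed by a private *seed* $\omega\in\Omega=\{0,1\}^{\mathbb N}$. For fixed examples and feedback, each action is a Borel function of $\omega$. In particular, the learner may read the whole seed at once. If $H$ is countable, then $M_T$ is Borel against every adversary. In our one uncountable example, we consider only adversaries that induce measurable runs.

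**Definition 2 (Santha and Vazirani, 1986)** *For $\alpha\in(0,1/2]$, an $\alpha$-source is a distribution $\mu$ on $\Omega$ such that $\mu(\omega_{i+1}=1\mid\omega_1,\dots,\omega_i)\in[\alpha,1-\alpha]$ for every $i\ge0$ and every prefix.*

The only $1/2$-source is the fair distribution $\lambda$. Conditioned on any prefix, the remaining bits of an $\alpha$-source again form an $\alpha$-source. We define exponents $\gamma,p\ge1$ by
$$\alpha=2^{-\gamma},\qquad 1-\alpha=2^{-1/p}.$$
Since $\alpha\le\log_2\frac1{1-\alpha}\le2\alpha$ and $\alpha(1-\alpha)\le1/4$, they satisfy
$$\frac1{2\alpha}\le p\le\frac1\alpha,\qquad \gamma+\frac1p\ge2.\tag{1}$$

For $\mathrm{adv}\in\{\mathrm{obl},\mathrm{adapt}\}$ and $T\in\mathbb N\cup\{\infty\}$, the optimal mistake bound of $(\mathcal T,H)$ is
$$\mathcal M^{\rm adv}_\alpha(T)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \sup_{\alpha\text{-source }\mu}\mathbb E_\mu[M_T].$$
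For finite $T$, the learner may depend on $T$. We omit $T$ when $T=\infty$, which is the case of an unknown horizon, and we omit $\alpha$ when $\alpha=1/2$. Thus $\mathcal M^{\rm adapt}$ is the usual optimal randomized mistake bound. Clearly $\mathcal M_\alpha^{\rm obl}(T)\le\mathcal M_\alpha^{\rm adapt}(T)\le\mathcal M_\alpha^{\rm adapt}$.

If all teachers have the same labeling function and all its values appear in $H$, no mistakes are needed. We exclude this case. In every other case $\mathcal M^{\rm obl}(1)\ge1/2$.

## 3. Main Results

Table 1 summarizes the results.

| History | Known horizon: $\sup_{T<\infty}\mathcal M_\alpha^{\rm adapt}(T)$ | Unknown horizon: $\mathcal M_\alpha^{\rm adapt}$ |
|---|---|---|
| finite | $\Theta(N/\alpha)$ [Theorem 3] | $\Theta_\alpha(N^{\log_2(1/\alpha)})$ [Theorem 7] |
| countable | $\Theta_\alpha(N^{\log_2(1/\alpha)})$ [Theorem 7] | $\Theta_\alpha(N^{\log_2(1/\alpha)})$ [Theorem 7] |
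| unrestricted | $\infty$ [Theorem 10] | $\infty$ [Theorem 10] |

*Table 1: The worst mistake bound with an $\alpha$-source, $\alpha<1/2$, over all problems with $\mathcal M^{\rm adapt}\le N$. The lower bounds for a known horizon use oblivious adversaries.*

Section 4 treats finite histories with a known horizon. There, a single condensed seed can serve a whole run, so the learner pays for the bias once. Section 5 shows that a countably infinite history, or an unknown horizon, lets the adversary exhaust any randomness prepared in advance and exploit the bias again at every mistake. The damage is nevertheless polynomial. Section 6 shows that with an uncountable history, the bias can be exploited infinitely often within one round.

Our results concern the realizable setting and do not address running time. The polynomial upper bound is in terms of $\mathcal M^{\rm adapt}$. We leave open whether $\mathcal M^{\rm obl}_\alpha$ can be bounded in terms of $\mathcal M^{\rm obl}$ and $\alpha$ alone for countable histories.

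## 4. Finite histories with a known horizon

Define the optimal $L^p$ mistake bound *with fair bits* by
$$\mathcal K_p^{\rm adv}(T)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\big(\mathbb E_\lambda[M_T^p]\big)^{1/p}.$$

**Theorem 3** *There is a universal constant $C$ such that for every problem with a finite history, every $T\in\mathbb N$, every $\alpha\in(0,1/2]$, and both types of adversary,*
$$\mathcal K_p^{\rm adv}(T)\le\mathcal M_\alpha^{\rm adv}(T)\le C\,\mathcal K_p^{\rm adv}(T)\qquad\text{and}\qquad\mathcal M_\alpha^{\rm adv}(T)\le\frac C\alpha\,\mathcal M^{\rm adv}(T).$$
*Moreover, for every integer $N\ge2$ there is a problem with a finite history such that $\mathcal M^{\rm adapt}\le N$ and $\mathcal M_\alpha^{\rm obl}(T)\ge N/(128\alpha)$ whenever $T\ge2N/\alpha$.*

### 4.1. The moment characterization

We use two lemmas, proved in the appendices. Call a source *tame* if, from some position on, each bit is fair conditioned on all earlier bits.

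**Lemma 4** *Let $g:\Omega\to[0,\infty)$ be bounded and Borel, and let $\eta>0$. There are tame $\alpha$-sources $\mu^+,\mu^-$ with*
$$\mathbb E_{\mu^+}[g]\ge(\mathbb E_\lambda[g^p])^{1/p}-\eta,\qquad\mathbb E_{\mu^-}[g]\le(\mathbb E_\lambda[g^{1/\gamma}])^\gamma+\eta.$$

**Lemma 5** *Let $\beta=2^{-51p}$, and let $\nu$ be a distribution on a countable set. There are $n\in\mathbb N$ and $F_\nu:\{0,1\}^n\to\operatorname{supp}\nu$ such that for every $\alpha$-source $\mu$ and every set $B$ with $\nu(B)\le\beta$,*
$$\mu\big(F_\nu(\omega_1,\dots,\omega_n)\in B\big)\le1/2.$$

**Proof [of the inequalities in Theorem 3]** We drop the superscript. Applying Lemma 4 to $g=M_T$, for each learner and adversary, gives $\mathcal K_p(T)\le\mathcal M_\alpha(T)$.

For the converse, let $K=2\mathcal K_p(T)\ge1$. Take a learner $\mathcal A$ with $\mathbb E_\lambda[M_T^p]\le K^p$ against every adversary, and put $r=\lceil2^{52}K\rceil$. Markov's inequality gives $\lambda(M_T\ge r)\le\beta/2$.

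We first make the seed finite. For each partial transcript, consider the law of the next action of $\mathcal A$, conditioned on its having produced the earlier actions in the transcript. This law does not depend on the adversary, and it has at most $|H|+T$ atoms. Round it to a law whose masses are multiples of $1/Q$, without enlarging its support, at total variation distance at most $(|H|+T)/Q$. Sampling from the rounded laws requires only a uniform seed in $[Q]^T$. Against any adversary, the law of the run changes by at most $T(|H|+T)/Q$. For large $Q$, the resulting learner $\mathcal A'$ therefore has $M_T\ge r$ with probability at most $\beta$.

Let $\nu$ be uniform on $[Q]^T$. Our learner works in phases. Each phase applies $F_\nu$ to the next unread bits, and runs a new copy of $\mathcal A'$ with the resulting seed until that copy has made $r$ mistakes.

Condition on the bits read before a phase. The rest of the interaction is then governed by a fixed adversary of the same type, and the seeds that cause $r$ mistakes against it have $\nu$-measure at most $\beta$. By Lemma 5, the phase reaches $r$ mistakes with probability at most $1/2$. The expected number of phases is at most two, so $\mathcal M_\alpha(T)\le2r=O(\mathcal K_p(T))$.

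For the last inequality, take a learner with at most $2\mathcal M(T)$ expected mistakes under fair bits. Restart it with independent fair bits after every $\lceil4\mathcal M(T)\rceil$ mistakes. By Markov's inequality, the number of phases exceeds $j$ with probability at most $2^{-j}$, so its $L^p$ norm is $O(p)$. Hence $\mathcal K_p(T)=O(p\,\mathcal M(T))$, and (1) completes the proof. ■

### 4.2. A family of examples

All our lower bounds use one construction. As in Iverson et al. (2026), each feature returned by the teacher either discloses the labeling function or is just the indicator of the current example.

Let $E$ be a set of *anchors*, and put $\mathcal X=\mathbb N\sqcup E$, $\mathcal Y=\{0,1\}$ and $H=E\times\{0\}$. Let $\mathcal F$ consist of the functions $\mathcal X\to\{0,1\}$ that vanish on $E$ and equal $1$ infinitely often. Set $\Phi=\mathcal F\cup\{1_x:x\in\mathcal X\}$.

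For each $n\in\mathbb N$, fix a family $\mathcal G_n$ of subsets of $E$. A teacher is given by any $f\in\mathcal F$ and any sequence of *revealing sets* $G_n\in\mathcal G_n$. If $f(n)=1$ and $e\in G_n$, then $\psi(n,e)=f$. On every other pair with different labels, $\psi(x,\hat x)=1_x$. We use three instances.

- $\mathcal T_N^{\rm fin}$: here $E=\{e_1,\dots,e_N\}$, and $\mathcal G_n$ consists of the singletons.
- $\mathcal T_N^{\rm cnt}$: here $E=\{e_1,e_2,\dots\}$, and $\mathcal G_n$ consists of the subsets of $\{e_1,\dots,e_{nN}\}$ with at least $n$ elements.
- $\mathcal T^{\rm unc}$: here $E=[0,1]$, and $\mathcal G_n$ consists of the Borel sets of Lebesgue measure one.

**Lemma 6** *The classes $\mathcal T_N^{\rm fin}$ and $\mathcal T_N^{\rm cnt}$ have $\mathcal M^{\rm adapt}\le N$. The class $\mathcal T^{\rm unc}$ has a learner that, with fair bits, almost surely makes at most one mistake against any adaptive adversary.*

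**Proof** Predict $0$ until $f$ is disclosed. On example $n$, use a fresh uniform explanation from $E$, from $\{e_1,\dots,e_{nN}\}$, or from $[0,1]$, respectively. The mistakes before disclosure are exactly the rounds with label $1$. Each discloses $f$ with conditional probability at least $1/N$ in the first two classes, and with probability one in the third. After disclosure, the learner knows $f$ and has an example of each label. ■

Fix a learner and a sequence of distinct examples from $\mathbb N$, with labels. The *silent run* on seed $\omega$ is the run in which every mistake is answered by $1_{x_t}$. It does not depend on the revealing sets. The true run agrees with it until the first round with $y_t=1$ and $\hat x_t\in G_{x_t}$.

**Proof [of the last statement of Theorem 3]** Consider $\mathcal T_N^{\rm fin}$, and let $t=\lceil pN\rceil\le2pN\le T$. Present $1,\dots,t$, with independent uniform labels and revealing singletons.

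Fix a seed. With probability at least $1/2$ over the labels, the silent run has at least $t/2$ mistakes. Given the labels, the true run is silent with probability at least $(1-1/N)^t\ge4^{-t/N}\ge16^{-p}$. By averaging, some fixed teacher has $\lambda(M_t\ge t/2)\ge16^{-p}/2$. Therefore
$$\mathcal M_\alpha^{\rm obl}(T)\ge\mathcal K_p^{\rm obl}(T)\ge t/64\ge N/(128\alpha).\qquad■$$

## 5. Countable histories and unknown horizons

**Theorem 7** *There is a universal constant $C$ such that every problem with a finite or countably infinite history satisfies*
$$\mathcal M_\alpha^{\rm adapt}\le\big(C\,\mathcal M^{\rm adapt}/\alpha\big)^\gamma .$$
*Conversely, let $N\ge2$ be an integer with $J=\lfloor N^\gamma/4\rfloor\ge1$. Then $\mathcal T_N^{\rm cnt}$ has $\mathcal M_\alpha^{\rm obl}(J)\ge J/4$, and $\mathcal T_N^{\rm fin}$ has $\mathcal M_\alpha^{\rm adapt}\ge J/4$. Both classes have $\mathcal M^{\rm adapt}\le N$.*

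### 5.1. A polynomial mistake upper bound

Let $v=\mathcal M^{\rm adapt}\ge1/2$, and assume that it is finite. A *state* $s=(\mathcal T_s,H_s)$ consists of the teachers consistent with the feedback so far and the labeled examples available so far. Let $V(s)$ be the value of $\mathcal M^{\rm adapt}$ for the problem $s$. Removing teachers or adding labeled examples cannot increase $V$, since a learner may ignore the change. Thus $V$ starts at $v$ and never increases along a run.

Fix $s$ and the current example $x$. For $\theta\in\mathcal T_s$ and $a\in H_s$, let $s(a,\theta)$ be the next state, and define the *progress*
$$\Delta_\theta(a)=V(s)-V(s(a,\theta))\in[0,v].$$

A biased source can both suppress rare informative actions and amplify rare wrong predictions. The next lemma lets us deal with these two effects separately.

**Lemma 8** *For every $s$ and $x$ there are a distribution $\rho$ on $H_s$ and a label $y^*$ with the following property. Writing $\delta=\rho(\hat y\ne y^*)$, every $\theta=(f,\psi)\in\mathcal T_s$ satisfies at least one of:*

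*(i) $\mathbb E_\rho[\Delta_\theta]\ge1/8$;*

*(ii) $f(x)=y^*$, and $\Delta_\theta(a)\ge\delta/4$ for every $a\in H_s$.*

**Proof** Let $\eta=1/(32v)\le1/16$. Take a learner for $s$ whose mistake bound with fair bits is at most $V(s)+\eta$, and let $\pi$ be the law of its first action on $x$.

Conditioned on an action $a$ with $\pi(a)>0$ and on the feedback of $\theta$, its continuation is a randomized learner for $s(a,\theta)$. (The conditional law of its seed can be generated from fair bits.) The adversary sees $a$, so it can go on to force arbitrarily close to $V(s(a,\theta))$ further expected mistakes. Consequently,
$$\mathbb E_\pi[\Delta_\theta]\ge\pi(\hat y\ne f(x))-\eta\qquad\text{for all }\theta\in\mathcal T_s.\tag{2}$$

Let $y^*$ be a label of largest $\pi$-mass, and let $\delta_0=\pi(\hat y\ne y^*)$. If $f(x)\neq y^*$, then $f(x)$ has mass at most $1/2$, so (2) gives $\mathbb E_\pi[\Delta_\theta]\ge7/16$.

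Let $D$ be the decrease in $V$ caused by recording only that $x$ has label $y^*$. Put $D=\infty$ if no teacher gives this label. If $f(x)=y^*$, monotonicity gives $\Delta_\theta(a)\ge D$ for all $a$, with equality when $a$ predicts $y^*$. There are three cases.

*Case 1: $\delta_0\le1/(8v)$.* Take $\rho=\pi(\cdot\mid\hat y=y^*)$, so $\delta=0$. Teachers with $f(x)=y^*$ satisfy (ii). The others have $\mathbb E_\rho[\Delta_\theta]\ge7/16-\delta_0v\ge5/16$.

*Case 2: $\delta_0>1/(8v)$ and $D\ge\delta_0/4$.* Take $\rho=\pi$. Teachers with $f(x)=y^*$ satisfy (ii), and the others satisfy (i).

*Case 3: $\delta_0>1/(8v)$ and $D<\delta_0/4$.* Take $\rho=\frac12\pi+\frac12\pi(\cdot\mid\hat y\ne y^*)$. If $f(x)\ne y^*$, then $\mathbb E_\rho[\Delta_\theta]\ge7/32$. If $f(x)=y^*$, then (2) gives
$$\delta_0-\eta\le D+\delta_0\,\mathbb E_\pi[\Delta_\theta\mid\hat y\ne y^*].$$
Both $\eta$ and $D$ are smaller than $\delta_0/4$, so the conditional expectation is at least $1/2$. Hence $\mathbb E_\rho[\Delta_\theta]\ge1/4$. ■

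Let $L=2^\ell$ be the smallest power of two that is at least $64v\ln(2/\beta)$, with $\beta$ as in Lemma 5. By (1), $L=O(v/\alpha)$.

> **Algorithm 1** (one round, in state $s$, on example $x$)
>
> 1. Take $\rho,y^*,\delta$ from Lemma 8.
> 2. Call a list in $H_s^L$ *balanced* if at most $2\delta L$ of its entries predict a label other than $y^*$. Let $\nu$ be $\rho^{\otimes L}$ conditioned on the list being balanced.
> 3. Apply $F_\nu$ to the next unread bits, obtaining a balanced list $(b_1,\dots,b_L)$.
> 4. Read $\ell$ more bits as an index $j\in[L]$.
> 5. Play $b_j$, and update $s$ with the feedback.

**Proof [of the upper bound in Theorem 7]** By Markov's inequality, balanced lists have $\rho^{\otimes L}$-measure at least $1/2$. Thus $\nu$ is well defined and $\nu\le2\rho^{\otimes L}$. Since $H_s^L$ is countable, Lemma 5 applies.

Condition on the bits read in earlier rounds. This fixes $s$, $x$ and the current teacher $\theta$. Given also the bits read in step 3, each index in step 4 has probability between $\alpha^\ell=L^{-\gamma}$ and $(1-\alpha)^\ell=L^{-1/p}$. We claim that
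$$\mathbb P(\text{mistake})\le32L^{\gamma-1}\,\mathbb E[\Delta_\theta(b_j)].\tag{3}$$

Suppose that $\theta$ satisfies (i). Let $B$ be the set of lists with $\sum_i\Delta_\theta(b_i)<L/16$. Under $\rho^{\otimes L}$, the variables $\Delta_\theta(b_i)/v$ are independent, lie in $[0,1]$, and have total mean at least $L/(8v)$. A Chernoff bound gives
$$\nu(B)\le2e^{-L/(64v)}\le\beta.$$
By Lemma 5, the list avoids $B$ with probability at least $1/2$. Hence $\mathbb E[\Delta_\theta(b_j)]\ge\frac12\cdot L^{-\gamma}\cdot\frac L{16}$, and the right side of (3) is at least one.

Suppose instead that $\theta$ satisfies (ii). The list is balanced, so by (1),
$$\mathbb P(\text{mistake})\le2\delta L^{1-1/p}\le2\delta L^{\gamma-1}.$$
Every action has progress at least $\delta/4$, so (3) holds again.

The total progress along any run is at most $v$. Summing (3) over all rounds gives $\mathbb E[M_\infty]\le32vL^{\gamma-1}\le L^\gamma$. ■

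The same proof applies if the adversary sees all the bits read in earlier rounds.

### 5.2. Matching lower bounds

Lemma 4 lets a source reduce one event from probability $\varepsilon$ to about $\varepsilon^\gamma$. We need to do this repeatedly without undoing earlier work, although every action may depend on the entire seed. The following lemma, proved in Appendix A, makes this possible. We write $\lambda(\cdot\mid w)$ for $\lambda$ conditioned on the prefix $w$.

**Lemma 9** *Let $\mu$ be a tame $\alpha$-source, let $g:\Omega\to[0,\infty)$ be bounded and Borel, and let $\varepsilon,\eta>0$. There is $m\in\mathbb N$ with the following property. For every Borel set $R$ such that $\lambda(R\mid w)\le\varepsilon$ for all $w\in\{0,1\}^m$, some tame $\alpha$-source $\mu'$ satisfies*
$$\mathbb E_{\mu'}[g+1_R]\le\mathbb E_\mu[g]+\varepsilon^\gamma+\eta.$$

**Proof [of the lower bounds in Theorem 7]** Fix a learner, let $0<\eta<1/2$, and put $\varepsilon=1/N+\eta$. We choose $J$ *test rounds* in order. Let $R_j$ be the event that, in the silent run, the explanation in test $j$ lies in that round's revealing set. Let $C_j$ be the event that the prediction in test $j$ of the silent run is correct. Define
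$$g_j=\sum_{i\le j}\Big(1_{R_i}+\frac1J1_{C_i}\Big).$$
Starting from $\mu_0=\lambda$, we construct tame $\alpha$-sources $\mu_j$ with
$$\mathbb E_{\mu_j}[g_j]\le j\Big(\varepsilon^\gamma+\eta+\frac1{2J}\Big).\tag{4}$$

At step $j$, Lemma 9 applied to $\mu_{j-1}$ and $g_{j-1}$ supplies an integer $m$. We show below how to choose the next test and its revealing set so that
$$\lambda(R_j\mid w)\le\varepsilon\qquad\text{for all }w\in\{0,1\}^m.\tag{5}$$
The lemma then supplies $\mu_j$. Neither $R_j$ nor $g_{j-1}$ depends on the label of this test. We may therefore choose the label last, so that $\mu_j(C_j)\le1/2$. This gives (4).

*Obtaining (5) for $\mathcal T_N^{\rm cnt}$.* Test $j$ is round $j$. Present an unused example $n$ with $\eta nN\ge2^m+1$. Let $\nu_w(i)$ be the probability under $\lambda(\cdot\mid w)$ that the explanation in the silent run is $e_i$. Consider the polytope of vectors $z\in[0,1]^{nN}$ satisfying
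$$\sum_iz_i=\varepsilon nN,\qquad\sum_i\nu_w(i)z_i=\varepsilon\sum_i\nu_w(i)\quad\text{for all }w\in\{0,1\}^m,$$
where all sums are over $i\le nN$. It contains the constant vector $\varepsilon$, so it has a vertex. A vertex has at most $2^m+1$ fractional coordinates. For such a vertex, set $G_n=\{e_i:z_i=1\}$. Then $|G_n|\ge\varepsilon nN-2^m-1\ge n$, and (5) holds. All choices are made in advance, so the adversary is oblivious.

*Obtaining (5) for $\mathcal T_N^{\rm fin}$.* Present $x_t=t$ in every round, with label $0$ and an arbitrary revealing singleton outside the tests. To locate the next test, imagine continuing the silent run with label $0$ forever. Let $W$ be the first $m$ bits of a fair seed. The chain rule for mutual information gives
$$\sum_tI(W;a_t\mid a_{<t})\le m\ln2.$$
Hence some round $t$ after the previous test has $I(W;a_t\mid a_{<t})\le2(\eta2^{-m})^2$. Make it the next test.

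Given $a_{<t}$, the adversary takes $G_t=\{e\}$, where $e$ is an anchor least likely to be the next explanation under $\lambda$. Its conditional probability is at most $1/N$. On action sequences of probability zero, the choice is arbitrary.

By Pinsker's and Jensen's inequalities, the expected total variation distance between the laws of $a_t$ given $(W,a_{<t})$ and given $a_{<t}$ is at most $\eta2^{-m}$. Conditioned on any value of $W$, the expected distance is therefore at most $\eta$. This proves (5). The adversary is legal, since $G_t$ affects no earlier feedback.

*Conclusion.* In both cases, label all remaining examples in $\mathbb N$ by $1$, obtaining $f\in\mathcal F$. If no $R_j$ occurs, the true run is silent through the last test, and it has $J(1-g_J)$ mistakes in the tests. If some $R_j$ occurs, then $J(1-g_J)\le0$. By (4), the expected number of mistakes in the tests under $\mu_J$ is at least
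$$J\Big(\frac12-J(\varepsilon^\gamma+\eta)\Big).$$
As $\eta\to0$, this tends to $J(\frac12-JN^{-\gamma})\ge J/4$. ■

The class $\mathcal T_N^{\rm fin}$ thus has mistake bound $O(N/\alpha)$ for every horizon that is announced in advance, however large, and $\Omega(N^\gamma)$ if the horizon is not announced.

## 6. Uncountable histories

The one-mistake learner of Iverson et al. (2026) for their class $\mathcal T_{[0,1]}$ needs only an atomless random label, which every $\alpha$-source provides. This robustness does not hold in general.

**Theorem 10** *The class $\mathcal T^{\rm unc}$ can be learned from fair bits with at most one mistake almost surely. For every $\alpha<1/2$ and every $T\in\mathbb N$, it has $\mathcal M_\alpha^{\rm obl}(T)\ge T/2$.*

The proof builds each revealing set from pieces of relative measure $\varepsilon_j$. The sum $\sum_j\varepsilon_j$ diverges, so a fair explanation almost surely hits a piece. The sum $\sum_j\varepsilon_j^\gamma$ is small, so a biased explanation can be steered away from all of them.

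**Proof** The first statement is part of Lemma 6. Fix a learner and $\eta>0$, and present $x_t=t$ for $t\le T$. Choose the labels in order, so that each is predicted correctly in the silent run with $\lambda$-probability at most $1/2$. Give the other examples in $\mathbb N$ label $1$. Let $g_0$ be the fraction of correct predictions in the silent run, and let $\hat x_t$ denote its explanations. Then $\mathbb E_\lambda[g_0]\le1/2$.

Since $\gamma>1$, we can choose $j_0\ge1$ so that $\varepsilon_j=1/(j+j_0)$ satisfies $\sum_{j\ge1}\varepsilon_j^\gamma\le\eta$. Start with $\mu_0=\lambda$ and $U_1=\dots=U_T=[0,1]$. At step $j\ge1$, let $t\in[T]$ be congruent to $j$ modulo $T$, and do the following.

1. Apply Lemma 9 to $\mu_{j-1}$ and $g_{j-1}$, with parameters $\varepsilon_j$ and $\eta2^{-j}$, obtaining $m$.
2. For $w\in\{0,1\}^m$, define a finite Borel measure on $[0,1]$ by $\nu_w(S)=\lambda(\hat x_t\in S\mid w)$. Let $U'$ be $U_t$ without the countably many atoms of these measures. By Lyapunov's theorem, a finite family of finite atomless measures has a convex joint range. Applying it on $U'$ gives a Borel set $S_j\subseteq U_t$ with
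$$\operatorname{Leb}(S_j)=\varepsilon_j\operatorname{Leb}(U_t),\qquad\nu_w(S_j)=\varepsilon_j\nu_w(U')\le\varepsilon_j\quad\text{for all }w.$$
Remove $S_j$ from $U_t$.
3. Let $R_j=\{\hat x_t\in S_j\}$, and let $\mu_j$ be the source supplied by Lemma 9.
4. Choose a bounded lower semicontinuous function $g_j\ge g_{j-1}+1_{R_j}$ with $\mathbb E_{\mu_j}[g_j]\le\mathbb E_{\mu_j}[g_{j-1}+1_{R_j}]+\eta2^{-j}$. One exists by the outer regularity of $\mu_j$.

By induction, $\mathbb E_{\mu_j}[g_j]\le1/2+3\eta$ for every $j$. For $t\le T$, let $G_t$ be the union of the sets removed from $U_t$. Its complement has Lebesgue measure $\prod_{j\equiv t}(1-\varepsilon_j)=0$, so it is a legal revealing set. Set $G_n=[0,1]$ for $n>T$. We have now fixed an oblivious adversary.

Since $\Omega$ is compact, a subsequence $(\mu_{i_k})$ converges weakly to some $\mu$. This limit is an $\alpha$-source, because Definition 2 consists of closed conditions on cylinder probabilities. For every $j\ge1$, lower semicontinuity and the monotonicity of the sequence $(g_j)$ give
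$$\mathbb E_\mu[g_j]\le\liminf_k\mathbb E_{\mu_{i_k}}[g_j]\le\liminf_k\mathbb E_{\mu_{i_k}}[g_{i_k}]\le\tfrac12+3\eta.$$
By monotone convergence, $\mathbb E_\mu[g_0+\sum_j1_{R_j}]\le1/2+3\eta$.

If no $R_j$ occurs, the true run is silent. Hence $M_T\ge T(1-g_0-\sum_j1_{R_j})$ on every seed, and $\mathbb E_\mu[M_T]\ge T(1/2-3\eta)$. Since $\eta$ was arbitrary, the theorem follows. ■

## Appendix A. Proofs of Lemmas 4 and 9

**Proof [of Lemma 4]** For $0\le a\le b$, we have
$$\alpha a+(1-\alpha)b\ge\Big(\frac{a^p+b^p}2\Big)^{1/p},\qquad(1-\alpha)a+\alpha b\le\Big(\frac{a^{1/\gamma}+b^{1/\gamma}}2\Big)^\gamma.\tag{6}$$
Indeed, both are equalities at $a=0$ and at $a=b$. As functions of $a$, the first power mean is convex and the second is concave.

If $g$ depends on only $n$ bits, we prove the lemma with $\eta=0$ by induction on $n$. The case $n=0$ is immediate. For $\mu^+$, let $a\le b$ be the values of $(\mathbb E_\lambda[g^p\mid\omega_1])^{1/p}$ on the two branches. Give probability $1-\alpha$ to the branch with value $b$, and continue on each branch with the source given by the induction hypothesis. The first inequality in (6) proves the claim. For $\mu^-$, use $(\mathbb E_\lambda[g^{1/\gamma}\mid\omega_1])^\gamma$, favor the smaller branch, and apply the second inequality.

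For general $g$, apply this to $g^{(n)}=\mathbb E_\lambda[g\mid\omega_1,\dots,\omega_n]$, keeping all later bits fair. Under the resulting sources, $g$ and $g^{(n)}$ have the same expectation. By martingale convergence and boundedness, both power means of $g^{(n)}$ under $\lambda$ converge to those of $g$. Taking $n$ large completes the proof. ■

**Proof [of Lemma 9]** Consider only values of $m$ beyond which $\mu$ is fair. For $w\in\{0,1\}^m$, let
$$c_w=\mathbb E_\lambda[g\mid w],\qquad u_w=\mathbb E_\lambda\big[|g-c_w|^{1/\gamma}\mid w\big].$$
Then $\sum_w\mu(w)c_w=\mathbb E_\mu[g]$. A tame source has bounded density with respect to $\lambda$, so martingale convergence gives $\sum_w\mu(w)u_w\to0$ as $m\to\infty$. The $u_w$ are uniformly bounded, and $z\mapsto z^\gamma$ is Lipschitz on bounded intervals. We can therefore fix $m$ with
$$\sum_w\mu(w)(u_w+\varepsilon)^\gamma\le\varepsilon^\gamma+\eta/2.$$

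Now let $R$ be as in the statement. On seeds that extend $w$, define $h_w=|g-c_w|+1_R$. Since $z\mapsto z^{1/\gamma}$ is subadditive, $\mathbb E_\lambda[h_w^{1/\gamma}\mid w]\le u_w+\varepsilon$. Lemma 4 gives a tame $\alpha$-source $\mu_w$ for the bits after $w$ with $\mathbb E_{\mu_w}[h_w]\le(u_w+\varepsilon)^\gamma+\eta/2$.

Let $\mu'$ draw $w$ according to $\mu$ and continue with $\mu_w$. This is a tame $\alpha$-source. On seeds that extend $w$, we have $g+1_R\le c_w+h_w$. Averaging over $w$ proves the lemma. ■

## Appendix B. Proof of Lemma 5

For every $i\ge30$, we construct a map $F_i$ from strings of a fixed length to a set $[N_i]$. It will have the property that, under every $\alpha$-source, each set of at most $2^i$ outputs has probability at most
$$\eta_i=\frac14+\sum_{30\le j<i}2^{-j}<\frac12.$$

**Parameters.** Put $d_i=p/i^2$, and define
$$N_{30}=2^{\lceil32p\rceil},\qquad N_{i+1}=\lceil2N_ie^{d_i}\rceil,\qquad q_i=N_i/2^i\ge1.$$
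Since $1/(2N_i)\le2^{-i-1}\le d_i$, we have $q_{i+1}\le e^{2d_i}q_i$. Hence
$$\ln q_i\le33p+2p\sum_{j\ge30}j^{-2}\le34p.\tag{7}$$

**Base case.** Let $F_{30}$ be the identity on strings of length $\lceil32p\rceil$. Each string has probability at most $(1-\alpha)^{32p}=2^{-32}$, so any $2^{30}$ strings have probability at most $1/4$.

**Inductive step.** Write $s=2^i$, $d=d_i$ and $k=\lceil p(2i+1)\rceil$. Choose a table $A:\{0,1\}^k\times[N_i]\to[N_{i+1}]$ with independent uniform entries. Given $B\subseteq[N_{i+1}]$ of size $2s$, call a row $w\in\{0,1\}^k$ *heavy* if more than $s$ of its entries lie in $B$.

The number $X$ of such entries in a fixed row is binomial with mean $2sN_i/N_{i+1}\le se^{-d}$. Therefore
$$\mathbb P(X>s)\le e^{-ds}\,\mathbb E[e^{dX}]\le\exp\big(-s(d-1+e^{-d})\big)\le\exp\Big(-\frac{p2^i}{3i^4}\Big).$$
The last step uses $d-1+e^{-d}\ge d^2/(2+d)$, which is equivalent to $e^{-d}\ge(2-d)/(2+d)$, together with $2+d\le3p$.

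There are at most $(eq_{i+1})^{2s}$ choices of $B$, and at most $2^{2sk}$ choices of $2s$ distinct rows. The rows are independent. By (7), the probability that some $B$ has at least $2s$ heavy rows is at most
$$\Big(e\,q_{i+1}\,2^k\exp\Big(-\frac{p2^i}{3i^4}\Big)\Big)^{2s}\le\exp\Big(2sp\Big(2i+37-\frac{2^i}{3i^4}\Big)\Big).$$
This is less than one for all $i\ge30$. Fix a table for which every $B$ has fewer than $2s$ heavy rows, and define
$$F_{i+1}(w,w')=A(w,F_i(w')),$$
where $w$ is read before $w'$.

Fix $B$ of size $2s$ and an $\alpha$-source. The row $w$ is heavy with probability at most $2s\cdot2^{-k/p}\le2^{-i}$. Conditioned on a row that is not heavy, the string $w'$ comes from an $\alpha$-source, and at most $s$ values of $F_i(w')$ lead into $B$. So the output lies in $B$ with probability at most $2^{-i}+\eta_i=\eta_{i+1}$. This completes the induction.

**General distributions.** By (7), $q_i\le2^{50p}$. Thus $F_i$ lands in any set of density at most $2^{-50p}$ with probability at most $1/2$. Since $\nu$ has countable support and $N_i\to\infty$, for large $i$ there is a map $G:[N_i]\to\operatorname{supp}\nu$ that sends the uniform distribution to within total variation distance $\beta$ of $\nu$. If $\nu(B)\le\beta$, then $G^{-1}(B)$ has density at most $2\beta\le2^{-50p}$. Hence $F_\nu=G\circ F_i$ has the required property. ■
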